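# Maurey's Method Through a Nonlinear Generator: A Smoothness Threshold for Intermediate Layer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate Layer Optimization (ILO) solves inverse problems by letting a hidden layer of a generator, of width $p$, move inside an $l_1$ ball. Its analysis scales this ball by the Euclidean Lipschitz constant of the remaining layers. We ask whether that constant can be replaced by the sensitivity of the output to a single neuron, which can be $\sqrt p$ times smaller. The answer depends on smoothness. If the Jacobian is $\alpha$-Hölder in the $l_1$ norm, the worst-case number of Gaussian measurements that ILO needs at a fixed accuracy is of order $\log p$ for $\alpha>1/2$, $\log^2p$ for $\alpha=1/2$ and $p^{1-2\alpha}$ for $\alpha<1/2$. An added sparsity constraint restores the optimal order $\log p$ for every $\alpha>0$. For ReLU networks of polynomial size, every nonadaptive linear scheme can need $\Omega(p)$ measurements.

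## 1 Introduction

We study how far the range of a generative prior can be extended before compressed sensing stops working. The CSGM framework (Bora et al., 2017) reconstructs an image by searching the range of a generator. ILO (Daras et al., 2021) splits the generator as $G_2\circ G_1$ and also searches an $l_1$ ball of radius $r_2$ at the split. If $G_2$ is $L_2$-Lipschitz, the ball costs $(r_2L_2/\delta)^2\log p$ measurements at resolution $\delta$. The proof covers the ball by Maurey's empirical method and maps the cover through $G_2$.

This argument mixes two geometries. The deviation is limited in $l_1$, but $L_2$ measures the response to a coordinated Euclidean perturbation of all $p$ neurons. If $G_2$ is linear, one can apply Maurey's method in image space and pay only for the largest response to *one* neuron. We determine when this saving survives in a nonlinear generator.

### 1.1 Our Contributions

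1. We show that in a smooth generator every $l_1$ deviation can be replaced by a sparse one with nearly the same output. The required sparsity depends on neither $p$ nor $L_2$. This gives a link between $l_1$ and $l_0$ deviations, a topic that Daras et al. left for future work.
2. We find the worst-case error of ILO, up to constants, for every Hölder exponent $\alpha\in(0,1]$. ILO is optimal exactly when $\alpha>1/2$. A sparse variant is optimal for every $\alpha$.
3. We prove that without smoothness the saving is impossible, even for ReLU networks of polynomial size.
4. We determine the largest Gaussian width of a $C^{1,\alpha}$ image of the $l_1$ ball. At $\alpha=1/2$ it is of order $\log p$, whereas Dudley's bound gives $\log^{3/2}p$.

## 2 Algorithm

### 2.1 Setting

Let $G_1:\mathbb R^k\to\mathbb R^p$ and $G_2:\mathbb R^p\to\mathbb R^n$. We observe $y=Ax+\eta$. Unless stated otherwise, $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries. We write $B_q^d$ for the unit $l_q$ ball and $\|\cdot\|$ for the Euclidean norm. Set
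$$F(z,v)=G_2(G_1(z)+r_2v),\qquad z\in r_1B_2^k,\quad v\in B_1^p .$$
Let $S$ be the range of $F$, that is, the image under $G_2$ of the extended range of Daras et al. Let $S_s\subseteq S$ be the part obtained from vectors $v$ with at most $s$ nonzero entries.

### 2.2 Approach

We compare two estimators:
$$\textbf{ILO: }\ \hat x\in\arg\min_{u\in S}\|Au-y\|,\qquad\qquad \textbf{sparse ILO: }\ \hat x\in\arg\min_{u\in S_s}\|Au-y\|.$$
As in Bora et al. and Daras et al., the guarantees concern global minimizers. We do not analyze the cost of finding them.

## 3 Theoretical Analysis

### 3.1 Preliminaries

For a matrix, $\|\cdot\|_{1\to2}$ is the largest Euclidean norm of a column. The positive constants $c,C$ depend only on $\alpha$ and may change from line to line.

**Definition 1.** Let $0<\alpha\le1$. We call $F$ *$(\Lambda,a,b,\alpha)$-regular* if it is $\Lambda$-Lipschitz in $z$, continuously differentiable in $v$, and
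$$\|D_vF(z,v)\|_{1\to2}\le a,\qquad \|D_vF(z,v)-D_vF(z,v')\|_{1\to2}\le b\|v-v'\|_1^\alpha. \tag{1}$$

If $G_1$ is $L_1$-Lipschitz, we can take $\Lambda=L_1L_2$. We can also take $a=r_2\max_i\sup\|\partial_iG_2\|$ and, for $\alpha=1$, $b=r_2^2\max_{i,j}\sup\|\partial_i\partial_jG_2\|$. Then $a\le r_2L_2$, and the ratio reaches $\sqrt p$ when all neurons have the same effect on the image.

Let $\mathcal F_\alpha$ be the class of maps $f:B_1^p\to\mathbb R^n$, with $n$ arbitrary, that satisfy (1) with $a=b=1$. This is the case $k=0$, which isolates the cost of the deviations.

**Definition 2** (Bora et al., 2017). $A$ satisfies S-REC$(S,\gamma,\delta)$ if $\|A(u-u')\|\ge\gamma\|u-u'\|-\delta$ for all $u,u'\in S$.

### 3.2 Recovery under single-neuron sensitivity

For $\delta>0$ and an integer $1\le s\le p$, put
$$\ell=\log\frac{ep}{s},\qquad M=k\log\Big(2+\frac{2\Lambda r_1}{\delta}\Big)+s\ell,\qquad \epsilon_s=\frac a{\sqrt s}+\frac{2b}{s^\alpha},$$
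$$R=\begin{cases}0,&\alpha>1/2,\\ (a+b)\,\ell,&\alpha=1/2,\\ b\,p^{1/2-\alpha},&\alpha<1/2.\end{cases}$$

**Theorem 1.** *Let $F$ be $(\Lambda,a,b,\alpha)$-regular, let $m\ge64M$, and fix $x\in\mathbb R^n$. For either estimator, with probability at least $1-3e^{-m/8}$,*
$$\|\hat x-x\|\le 9\,\mathrm{dist}(x,S)+4\|\eta\|+\Delta, \tag{2}$$
*where*

- *$\Delta=C(\delta+\epsilon_s)$ for sparse ILO,*
- *$\Delta=C(\delta+\epsilon_s+R/\sqrt m)$ for ILO.*

*The same holds for $G_3\circ F$ in place of $F$, for any map $G_3$ that is 1-Lipschitz in the Euclidean norm.*

The term $\epsilon_s$ is the price of describing a deviation with $s$ neurons. The term $R/\sqrt m$ comes from dense deviations. They change the image very little, but they can be numerous enough to overfit the measurements. Note that sparse ILO searches only $S_s$, yet it competes with all of $S$.

**Remark 1 (Number of measurements).** Sparse ILO reaches $\Delta=O(\delta)$ with
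$$m=O\Big(k\log\Big(2+\frac{\Lambda r_1}{\delta}\Big)+\Big[1+\Big(\frac a\delta\Big)^2+\Big(\frac b\delta\Big)^{1/\alpha}\Big]\log p\Big),$$
provided the bracket is at most $p$. For $\alpha>1/2$, so does ILO. The constant $L_2$ now appears only inside a logarithm.

**Remark 2 (The Euclidean Lipschitz setting).** Any $L_2$-Lipschitz $G_2$ is the linear map $L_2I$ followed by a 1-Lipschitz map. So for $r_2=K\delta/L_2$ and $K\le\sqrt p$, Theorem 1 applies with $a=K\delta$, $b=0$, $\alpha=1$ and $s=\lceil K^2\rceil$. Under the hypotheses of Daras et al., it replaces their additive error $\delta\log(4K)\frac{\sqrt p}K\log\frac{\sqrt p}K$ by $O(\delta)$. This special case needs only standard Gaussian comparison arguments.

### 3.3 Lower bounds

A *scheme* is a random matrix with $m\ge1$ rows, of any distribution, together with a decoder. Both may depend on the generator. It has *additive error* $\Delta$ if, for each $x$ and $\eta=0$, inequality (2) holds with probability at least $1/2$.

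**Theorem 2.**

1. *If $m\le cs\log(ep/s)$, there is $f\in\mathcal F_\alpha$ for which every scheme has $\Delta\ge cs^{-\min(\alpha,1/2)}$.*
2. *There is a ReLU network $f$ of size polynomial in $p$, with $\|f(v)-f(v')\|\le\|v-v'\|_1$, for which every scheme with $m\le cp$ has $\Delta\ge c$ on $S=f(B_1^p)$.*

The overfitting term is also necessary, however ties between minimizers are broken.

**Theorem 3.** *Let $\alpha\le1/2$ and $2\le m\le cp$. Put $R'=\log(p/m)$ if $\alpha=1/2$, and $R'=p^{1/2-\alpha}$ otherwise. There are $f\in\mathcal F_\alpha$ and signals $x$ arbitrarily close to $S$ with the following property. For $\eta=0$, with probability at least $1-4e^{-m/2}$, every ILO solution satisfies*
$$\|\hat x-x\|\ge c\min(1,R'/\sqrt m).$$

Let $C\log p\le m\le cp$ and $\lambda=\log(p/m)$. Take $s$ of order $m/\lambda$ in Theorems 1 and 2, and note that $S$ has diameter at most 2. Together with Theorem 3, this determines the worst-case additive error over $\mathcal F_\alpha$ up to constants:

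| Smoothness | Best scheme (attained by sparse ILO) | ILO |
|---|---|---|
| $\alpha>1/2$ | $\sqrt{\lambda/m}$ | $\sqrt{\lambda/m}$ |
| $\alpha=1/2$ | $\sqrt{\lambda/m}$ | $\min(1,\lambda/\sqrt m)$ |
| $\alpha<1/2$ | $(\lambda/m)^\alpha$ | $\min(1,p^{1/2-\alpha}/\sqrt m)$ |

### 3.4 Sketch of the proof

Maurey's method replaces $v$ by an average of $t$ random signed basis vectors. This average can be far from $v$ in $l_1$, so a Lipschitz bound says nothing. We insert the samples one at a time instead. Each step is short and has mean zero, so the first-order terms form a martingale and the remainders add up to $O(bt^{-\alpha})$.

To obtain S-REC we chain over $t=s,2s,4s,\dots$. Averaging over subsamples cancels the first-order terms and leaves about $bt^{1/2-\alpha}\sqrt{\log(ep/t)}$ per link. This explains the threshold, but it loses a factor $\sqrt{\log p}$ at $\alpha=1/2$. There we charge each link only for the information that two samples of size $t$ have *in common*, and these quantities telescope.

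For the lower bounds, we build smooth maps from the $l_1$ ball onto Euclidean balls. At $\alpha=1/2$, a single deviation steers about $\log(p/m)$ such maps independently.

### 3.5 Gaussian width of smooth images of the $l_1$ ball

Write $w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$ with $g\sim\mathcal N(0,I_n)$.

**Corollary 1.** *For $p\ge2$, the supremum of $w(f(B_1^p))$ over $f\in\mathcal F_\alpha$ is of order $\sqrt{\log p}$ if $\alpha>1/2$, of order $\log p$ if $\alpha=1/2$, and of order $p^{1/2-\alpha}$ if $\alpha<1/2$.*

**Remark 3 (Uniform convergence).** Let $f_1,\dots,f_N\in\mathcal F_1$ be i.i.d. scalar losses with $f_i(0)=0$. Then $N^{-1/2}(f_1,\dots,f_N)\in\mathcal F_1$. By symmetrization and Corollary 1, the empirical loss converges uniformly on $B_1^p$ at the expected rate $O(\sqrt{\log p/N})$, without convexity. Feldman (2016) showed that $\Omega(p)$ samples are needed for nonsmooth losses on $B_1^p$ and for smooth losses on $B_2^p$. He remarked that the smooth construction adapts to other norms. Corollary 1 shows that it cannot adapt to the full $l_1$ ball.

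**Related Work:** Dhar et al. (2018) introduced sparse deviations in image space, and Scarlett et al. (2022) survey later work on extended ranges. The term $k\log(\Lambda r_1/\delta)$ is known to be necessary for Lipschitz generators (Kamath et al., 2020; Liu & Scarlett, 2020). For linear $G_2$, the rate $\sqrt{\lambda/m}$ in terms of column norms goes back to Maurey (see Pisier, 1981) and Carl & Pajor (1988). For nonlinear maps on the $l_1$ ball, van de Geer (2013) proves width bounds of order $\sqrt{\log p}$, assuming either a generalized linear structure or a well-conditioned Gram matrix.

Shalev-Shwartz et al. (2010) sparsify a single smooth scalar loss. The martingale decomposition in our Lemma 1 is the one used by Jourdain & Tse (2021) for functionals of empirical measures, where $\alpha>1/2$ is a sufficient condition for a central limit theorem. That least squares can be suboptimal on large classes goes back to Birgé & Massart (1993). We know of no earlier determination of the widths in Corollary 1 or of the corresponding recovery rates.

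Our proofs borrow several other ideas. Bounding selection bias by mutual information is due to Russo & Zou (2016), and Asadi et al. (2018) chained such bounds. Posterior resampling appears in recent proofs of the majorizing measure theorem (Zadik, 2026; Pathak & Zhivotovskiy, 2026). Nested bump functions produce smooth surjections in Bates (1997). Lemma 8 is the channel argument of Price & Woodruff (2011). Feldman (2016) also used efficient codes to make hard instances computable.

## 4 Conclusions and Future Work

Single-neuron sensitivity controls the cost of an $l_1$ extension for every Hölder smooth generator, and ILO attains this cost exactly when $\alpha>1/2$. Our results are worst-case, and we have not measured $a$ and $b$ on trained models. Theorem 2 shows that piecewise linear generators need some further assumption. It would be useful to know whether wide trained networks are smooth enough at the scale $1/s$ on which our argument operates.

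## 5 Appendix: Proofs

Let $\mathcal V=\{0,\pm e_1,\dots,\pm e_p\}$. A *sample from* $v\in B_1^p$ equals $\mathrm{sgn}(v_i)e_i$ with probability $|v_i|$, and $0$ otherwise. Its mean is $v$. The average of a list $Y$ is $\bar Y$. We write $H$ for entropy, $I$ for mutual information, and $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$.

The number of multisets of size $t$ in $\mathcal V$ is $e^{h(t)}$, where $h(t)=\log\binom{2p+t}t$. We have $h(2t)\le2h(t)$, and $\binom Nj\le(eN/j)^j$ gives
$$h(t)\le3t\log(ep/t)\quad(t\le p),\qquad h(t)\le3p\log(et/p)\quad(t\ge p). \tag{3}$$

### 5.1 Maurey's method for smooth maps

Fix $z$ and let $f=F(z,\cdot)$. If $u,u'\in B_1^p$ and $\|u'-u\|_1\le2/t$, integrating (1) and using $2^\alpha\le1+\alpha$ gives
$$\|f(u')-f(u)-Df(u)(u'-u)\|\le\frac{b(2/t)^{1+\alpha}}{1+\alpha}\le2bt^{-1-\alpha}. \tag{4}$$

**Lemma 1.** *If $Y$ consists of $t$ independent samples from $v$, then $\|f(\bar Y)-f(v)\|_{L^2}\le\epsilon_t:=at^{-1/2}+2bt^{-\alpha}$.*

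*Proof.* Write $Y=(Z_1,\dots,Z_t)$ and $u_i=v+\frac1t\sum_{j\le i}(Z_j-v)$. These points lie in $B_1^p$, with $u_0=v$ and $u_t=\bar Y$. By (4), $f(\bar Y)-f(v)$ is within $2bt^{-\alpha}$ of
$$\frac1t\sum_{i=1}^t Df(u_{i-1})(Z_i-v).$$
The summands are martingale differences. Each is the conditional centering of a vector of norm at most $a$. So the displayed vector has second moment at most $a^2/t$. ∎

**Lemma 2.** *Let $Y\in\mathcal V^{2t}$. The average of $f(\bar Y')$ over all sublists $Y'$ of length $t$ is within $2bt^{-\alpha}$ of $f(\bar Y)$.*

*Proof.* Delete $t$ uniformly random entries, one at a time. When a deletion leaves $i\ge t$ entries, the average moves by (old average − deleted entry)$/i$. This step has conditional mean zero and $l_1$ norm at most $2/t$. Sum (4) over the $t$ steps and take expectations. The linear terms vanish. ∎

### 5.2 Local Gaussian width

**Lemma 3.** *If a random vector $U$ takes finitely many values, then $\mathbb E\langle g,U\rangle\le\|U\|_{L^2}\sqrt{2I(g;U)}$.*

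*Proof.* A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\mathcal N(0,I_n)$. This is the Donsker–Varadhan inequality with test function $\langle\mu,\cdot\rangle$. Hence $\mathbb E\|\mathbb E[g\mid U]\|^2\le2I(g;U)$. Now apply Cauchy–Schwarz. ∎

**Lemma 4.** *If $T\subseteq S$ has diameter at most $\rho$, then $w(T)\le C(\rho+\delta+\epsilon_s)\sqrt M+CR$.*

*Proof.* We may assume that $T$ is finite. Let $X\in T$ maximize $\langle g,\cdot\rangle$. Write $X=F(\theta)$, where $\theta=(z,v)$ is a function of $g$ with finitely many values.

For $j\ge0$, fix a $2^{-j}\delta/\Lambda$-net of $r_1B_2^k$ of size at most $(1+2^{j+1}\Lambda r_1/\delta)^k\le e^{(j+1)M}$. Let $z_j$ be its point nearest to $z$, and let $W_j=(z_0,\dots,z_j)$. Then $H(W_j)\le(j+1)^2M$. Put $t_j=2^js$, so that $h(t_j)\le3\cdot2^jM$. Given $g$, draw independent lists $Y_j$, each consisting of $t_j$ independent samples from $v$.

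**Case $\alpha\ne1/2$.** Let $X_j=F(z_j,\bar Y_j)$. Lemma 1 gives $\|X_j-X\|_{L^2}\le2^{-j}\delta+\epsilon_{t_j}\to0$. Therefore
$$w(T)=\mathbb E\langle g,X_0\rangle+\sum_{j\ge0}\mathbb E\langle g,X_{j+1}-X_j\rangle. \tag{5}$$
We have $H(X_0)\le4M$. Subtract a fixed point of $T$ from $X_0$ and apply Lemma 3. This bounds the first term by $(\rho+\delta+\epsilon_s)\sqrt{8M}$.

Let $U_j$ be $X_{j+1}$ minus the average of $F(z_j,\bar Y')$ over the sublists $Y'$ of $Y_{j+1}$ of length $t_j$. Given $g$, each such sublist has the law of $Y_j$. So the $j$-th term of the series equals $\mathbb E\langle g,U_j\rangle$. By Lemma 2,
$$\|U_j\|\le2^{1-j}\delta+2bt_j^{-\alpha}.$$
Also, $U_j$ is determined by $W_{j+1}$ and the multiset of $Y_{j+1}$, so $H(U_j)\le(j+2)^2M+2h(t_j)$. By Lemma 3, the series is at most
$$C(\delta+\epsilon_s)\sqrt M+Cb\sum_{j\ge0}t_j^{-\alpha}\sqrt{h(t_j)}.$$
If $\alpha>1/2$, the last sum is at most $Cs^{-\alpha}\sqrt M$. If $\alpha<1/2$, the bounds that (3) gives for its terms decay geometrically on both sides of $t_j\approx p$. The sum is then at most $Cp^{1/2-\alpha}$.

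**Case $\alpha=1/2$.** For each $j$, using fresh randomness, draw $\theta_j'=(z_j',v_j')$ from the conditional law of $\theta$ given $(W_j,Y_j)$. Then draw a list $Y_j'$ of $t_j$ samples from $v_j'$, and set $V_j=F(z_j,\bar Y_j')$.

*Accuracy.* The triples $(W_j,Y_j,\theta_j')$ and $(W_j,Y_j,\theta)$ have the same law. Lemma 1 therefore applies to each consecutive pair among
$$F(z_j,v),\quad F(z_j,\bar Y_j),\quad F(z_j,v_j'),\quad V_j.$$
It gives $\|V_j-X\|_{L^2}\le2^{-j}\delta+3\epsilon_{t_j}$. Thus (5) holds with $V_j$ in place of $X_j$. Since $H(V_0)\le 4M$, its first term is again at most $C(\rho+\delta+\epsilon_s)\sqrt M$.

*Information.* Given $(W_j,Y_j)$, the list $Y_j'$ is independent of $g$. By data processing,
$$I(g;V_j)\le H(W_j)+J_j,\qquad J_j:=I(Y_j;Y_j'\mid W_j).$$
The $V_j$ are conditionally independent given $g$, so $I(g;V_j,V_{j+1})\le I(g;V_j)+I(g;V_{j+1})$. Applying Lemma 3 to each $V_{j+1}-V_j$, we get
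$$w(T)\le C(\rho+\delta+\epsilon_s)\sqrt M+C\sum_{j\ge0}\Big(2^{-j}\delta+\frac{a+b}{\sqrt{t_j}}\Big)\sqrt{J_j}. \tag{6}$$

*Telescoping.* Let $Z$ be one sample from $v$, and put
$$I_j=I(\theta;Y_j\mid W_j)=H(Y_j\mid W_j)-t_jH(Z\mid\theta).$$
Given the multiset of $Y_j$, its ordering is independent of $\theta$. Hence $0\le I_j\le h(t_j)$. The pair $(W_j,(Y_j,Y_j'))$ has the law of $(W_j,Y_{j+1})$. Since conditioning reduces entropy,
$$J_j=2H(Y_j\mid W_j)-H(Y_{j+1}\mid W_j)\le2H(Y_j\mid W_j)-H(Y_{j+1}\mid W_{j+1})=2I_j-I_{j+1}.$$
It follows that $J_j\le2h(t_j)$ and
$$\sum_{j\ge0}\frac{J_j}{t_j}\le2\sum_{j\ge0}\Big(\frac{I_j}{t_j}-\frac{I_{j+1}}{t_{j+1}}\Big)\le\frac{2h(s)}s\le6\ell.$$
At most $2\ell$ indices have $t_j\le p$. By Cauchy–Schwarz, they contribute at most $\sqrt{12}\,\ell$ to $\sum_j\sqrt{J_j/t_j}$. By (3), the other indices contribute at most $C$. Finally, $\sum_j2^{-j}\sqrt{J_j}\le C\sqrt M$. Substituting into (6) finishes the proof. ∎

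### 5.3 S-REC

We use the following standard facts about an $m\times d$ matrix $\Gamma$ with i.i.d. $\mathcal N(0,1)$ entries (Davidson & Szarek, 2001; Vershynin, 2018).

- **(G1)** For a unit vector $u$, $\Pr(\|\Gamma u\|>2\sqrt m)\le e^{-m/2}$ and $\Pr(\|\Gamma u\|<\sqrt m/2)\le e^{-m/4}$.
- **(G2)** If $T\subseteq\rho B_2^d$, then $\sup_{u\in T}\|\Gamma u\|\le w(T)+2\rho\sqrt m$ with probability at least $1-e^{-m/2}$. This is the Chevet–Gordon inequality combined with Gaussian concentration.
- **(G3)** If $d\ge16m$, then $\Gamma B_2^d\supseteq\frac12\sqrt d\,B_2^m$ with probability at least $1-e^{-d/32}$. This is the usual bound on the smallest singular value.

**Lemma 5.** *Let $T$ be a union of at most $e^{m/16}$ sets $T_i$, each with diameter at most $\rho$ and $w(T_i)\le\rho\sqrt m$. Then $A$ satisfies S-REC$(T,1/2,7\rho)$ with probability at least $1-2e^{-m/8}$.*

*Proof.* Pick $x_i\in T_i$. By (G1), (G2) and a union bound, with the stated probability we have
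$$\|A(x_i-x_j)\|\ge\tfrac12\|x_i-x_j\|,\qquad \sup_{u\in T_i}\|A(u-x_i)\|\le3\rho$$
for all $i,j$. For $u\in T_i$ and $u'\in T_j$, this gives $\|A(u-u')\|\ge\frac12(\|u-u'\|-2\rho)-6\rho$. ∎

### 5.4 Proof of main theorem

*ILO.* By Lemma 1, every point of $S$ is within $\delta+\epsilon_s$ of some $F(z_0,\bar Y)$, with $z_0$ in the coarsest net and $Y\in\mathcal V^s$. There are at most $e^{3M}$ such centers. They split $S$ into pieces of diameter at most $2(\delta+\epsilon_s)$. By Lemma 4, these pieces satisfy the hypothesis of Lemma 5 with $\rho=C(\delta+\epsilon_s+R/\sqrt m)$.

Let $\bar x$ be a point of $S$ nearest to $x$. By (G1), $\|A(x-\bar x)\|\le2\|x-\bar x\|$ except with probability $e^{-m/2}$. S-REC and the optimality of $\hat x$ give
$$\|\hat x-\bar x\|\le2\|A(\hat x-\bar x)\|+14\rho\le4\|A\bar x-y\|+14\rho\le8\|x-\bar x\|+4\|\eta\|+14\rho.$$
This proves (2).

*Sparse ILO.* The set $S_s$ is a union of $\binom ps\le e^M$ ranges, one for each support. Apply the construction above to each of them, with $p$ replaced by $s$. Then $M$ does not increase, and $R$ becomes at most $\epsilon_s\sqrt s$. We obtain at most $e^{4M}\le e^{m/16}$ pieces, with $\rho=C(\delta+\epsilon_s)$. The same argument gives (2) with $S_s$ in place of $S$. By Lemma 1, $\mathrm{dist}(x,S_s)\le\mathrm{dist}(x,S)+\epsilon_s$.

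*Composition with $G_3$.* A 1-Lipschitz map does not increase distances. By the Sudakov–Fernique inequality, it does not increase Gaussian widths either. So the images of the same pieces can be used. ∎

### 5.5 Smooth maps onto Euclidean balls

We use the Gilbert–Varshamov bound in the following form (Massart, 2007, Lemmas 4.7 and 4.10).

**Lemma 6.** *For $1\le s\le p$ there is a set $\mathcal C\subseteq\{0,1\}^p$ of $s$-sparse vectors, with pairwise Hamming distances at least $s/4$, such that $\log|\mathcal C|\ge cs\log(ep/s)$. For $s=p$ one can take $\log|\mathcal C|\ge p/8$.*

**Lemma 7.** *Let $\mathcal C$ be as above and $1\le d\le\frac1{20}\log|\mathcal C|$. There is a $C^2$ map $\Phi:\mathbb R^p\to\mathbb R^d$ with $\Phi(s^{-1}\mathrm{conv}\,\mathcal C)\supseteq B_2^d$ and*
$$\|\Phi\|\le C,\qquad\|D\Phi\|_{1\to2}\le C,\qquad\|D\Phi(v)-D\Phi(v')\|_{1\to2}\le C\min(1,s\|v-v'\|_1).$$
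*In particular, $cs^{-\alpha}\Phi\in\mathcal F_\alpha$.*

*Proof.* Let $\kappa=1/400$ and
$$\nu(u)=\sum_i\Big(\sqrt{u_i^2+s^{-2}}-s^{-1}\Big).$$
This function is even and convex, and $0\le\nu(u)\le\|u\|_1$. Its first partial derivatives are bounded by $1$ and its second by $s$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\kappa]$ and to $0$ on $[2\kappa,\infty)$. Then $\psi=\chi\circ\nu$ has first partials bounded by $C$ and second partials bounded by $Cs$.

Since $(3/\kappa^3)^d\le e^{20d}\le|\mathcal C|$, we can index a $\kappa^3$-net of $B_2^d$ as $(u_\sigma)_{\sigma\in\mathcal C}$, with repetitions allowed. For a word $\omega=(\sigma_0,\dots,\sigma_j)\in\mathcal C^{j+1}$, let $y_\omega=\frac{1-\kappa}s\sum_{i\le j}\kappa^i\sigma_i$. Define
$$\Phi(v)=\sum_{j\ge0}\kappa^{3j}\sum_{\omega\in\mathcal C^{j+1}}\psi\Big(\frac{v-y_\omega}{\kappa^j}\Big)u_{\sigma_j}.$$

*Smoothness.* Suppose that $\omega,\omega'\in\mathcal C^{j+1}$ first differ at position $i$. Then at least $s/4$ coordinates of $y_\omega-y_{\omega'}$ have magnitude at least $(1-2\kappa)\kappa^i/s\ge\kappa^j/(2s)$. Hence
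$$\nu\Big(\frac{y_\omega-y_{\omega'}}{2\kappa^j}\Big)\ge\frac{\sqrt{17/16}-1}4>2\kappa.$$
Because $\nu$ is even and convex, the bumps of level $j$ have disjoint compact supports. So level $j$ is bounded by $\kappa^{3j}$, its first partials by $C\kappa^{2j}$, and its second partials by $Cs\kappa^j$. Summing over $j$ gives the three bounds.

*Surjectivity.* By successive approximation, each $u\in B_2^d$ equals $\sum_j\kappa^{3j}u_{\sigma_j}$ for some sequence $(\sigma_j)$. Let $v=\frac{1-\kappa}s\sum_i\kappa^i\sigma_i\in s^{-1}\mathrm{conv}\,\mathcal C$. For every $j$ we have $\|v-y_{(\sigma_0,\dots,\sigma_j)}\|_1\le\kappa^{j+1}$, so the corresponding bump equals $1$ at $v$. Thus $\Phi(v)=u$. ∎

### 5.6 Proof of Theorem 2

**Lemma 8.** *Suppose that $S\subseteq\mathbb R^q$ contains every $s$-sparse vector with entries in $\{0,\pm\rho/\sqrt s\}$. If $m\le cs\log(eq/s)$, every scheme has $\Delta>\rho/8$.*

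*Proof.* Take $\mathcal C\subseteq\{0,1\}^q$ from Lemma 6. Let $x=\rho\,\pi\sigma/\sqrt s+\xi$, where $\sigma\in\mathcal C$ is uniform, $\pi$ is a uniform signed permutation, and $\xi\sim\mathcal N(0,\tau^2I_q/q)$ with $\tau=\rho/400$. These are independent of each other and of the scheme. By Markov's inequality, $\|\xi\|\le\rho/100$ with probability at least $15/16$.

Suppose that $\Delta\le\rho/8$. With probability at least $7/16$, the output is within $10\|\xi\|+\rho/8<\rho/4$ of $\rho\,\pi\sigma/\sqrt s$. Given $\pi$, these candidates are $\rho/2$-separated, so the output identifies $\sigma$.

We may assume that $A$ has at most $m$ orthonormal rows. Comparing the law of $Ax$ with that of $A\xi$ gives
$$I(\sigma;Ax\mid A,\pi)\le\frac{q}{2\tau^2}\,\mathbb E\big\|\rho A\pi\sigma/\sqrt s\big\|^2\le\frac{\rho^2m}{2\tau^2}=Cm.$$
Fano's inequality gives $\frac7{16}\log|\mathcal C|\le Cm+\log2$. This is false when $c$ is small. ∎

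**Part 1.** If $\alpha\ge1/2$, apply Lemma 8 to the identity map with $\rho=s^{-1/2}$. If $\alpha<1/2$, take $f=cs^{-\alpha}\Phi$ with $d=\lfloor\frac1{20}\log|\mathcal C|\rfloor$, which is of order $s\log(ep/s)$. The range of $f$ contains $cs^{-\alpha}B_2^d$. Apply Lemma 8 with dimension and sparsity both equal to $d$.

**Part 2.** There is a constant $\kappa\in(0,1)$ such that, for all large $p$, some code $\mathrm{Enc}:\{0,1\}^{2q}\to\{0,1\}^p$ with $q\ge cp$ has polynomial-size circuits for encoding and for correcting $3\kappa p$ errors (Spielman, 1996). Put
$$\beta_\mu(v)=\big(\kappa-\|v-\mathrm{Enc}(\mu)/p\|_1\big)_+,\qquad\phi=\sum_\mu\beta_\mu\,\mu,\qquad f=q^{-1/2}(\phi_j-\phi_{j+q})_{j\le q}.$$
The $\beta_\mu$ have disjoint supports, so $\|f(v)-f(v')\|\le\|v-v'\|_1$. Also $f(B_1^p)\supseteq\{0,\pm\kappa/\sqrt q\}^q$, so Lemma 8 gives the lower bound.

It remains to compute $\phi$ by a small network. Split $[1/3,2/3]$ into $p+1$ equal intervals. For the $r$-th interval, take the ramp that is $0$ to its left, $1$ to its right and linear on it. Apply this ramp to each coordinate of $pv$ to get $u^r\in[0,1]^p$. Let $\gamma_r=\max_i\min(u_i^r,1-u_i^r)$.

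Pass $u^r$ through the decoder and then the encoder, with AND, OR and NOT replaced by $\min$, $\max$ and $t\mapsto1-t$. Call the outputs $\mu^r$ and $e^r$. We claim that
$$\phi_j(v)=\max_r\big(\kappa-\|v-e^r/p\|_1-(1-\mu_j^r)-2\gamma_r\big)_+. \tag{7}$$
The gates are 1-Lipschitz in $l_\infty$, and $u^r$ is within $\gamma_r$ of a Boolean vector in that norm. So $(\mu^r,e^r)$ is within $\gamma_r$ of some pair $(\mu,\mathrm{Enc}(\mu))$. The $r$-th term of (7) is therefore at most $\beta_\mu(v)\mu_j\le\phi_j(v)$.

Conversely, suppose that $\beta_\mu(v)>0$. Some interval contains no $pv_i$ in its interior. For that $r$, the vector $u^r$ is Boolean. It differs from $\mathrm{Enc}(\mu)$ only where $|pv_i-\mathrm{Enc}(\mu)_i|\ge1/3$, hence in at most $3\kappa p$ places. Decoding returns $\mu$, and the $r$-th term equals $\phi_j(v)$. This proves (7), whose right side is a ReLU network of polynomial size. ∎

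### 5.7 Proofs of Theorem 3 and Corollary 1

Let $\Phi_t$ be the map of Lemma 7 with $s=p=t$ and $d=\lfloor t/160\rfloor$. Its image of $[0,1/t]^t$ contains $B_2^d$.

**Step 1: a product of balls.** We define a map on $\mathbb R^{p-1}$ of the form
$$\Psi(v)=\big(t_j^{-\alpha}\Phi_{t_j}(Q_jv)\big)_{j=1}^N,\qquad d_j=\lfloor t_j/160\rfloor.$$
If $\alpha<1/2$, take $N=1$, $t_1=p-1$ and $Q_1=I$.

If $\alpha=1/2$, take $t_j=2560\cdot2^jm$, and let $N$ be the largest integer with $2^Nt_N\le p-1$. Then $N\ge c\log(p/m)$. Index $2^Nt_N$ of the coordinates by pairs $(i,\beta)\in\mathbb Z_{t_N}\times\{0,1\}^N$, and set
$$(Q_jv)_l=\sum_{i\equiv l\ (\mathrm{mod}\ t_j),\ \beta_j=1}v_{i,\beta},\qquad l\in\mathbb Z_{t_j}.$$
Each $Q_j$ is a contraction in $l_1$. Their outputs can be prescribed independently. Indeed, given vectors $\zeta_j\in[0,1]^{t_j}$, draw $i$ uniformly, and then draw independent bits $\beta_j$ with means $\zeta_j(i\bmod t_j)$. The law $v$ of $(i,\beta)$ has $\|v\|_1=1$ and $Q_jv=\zeta_j/t_j$ for all $j$.

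In both cases,
$$\Psi(B_1^{p-1})\supseteq\prod_{j=1}^N t_j^{-\alpha}B_2^{d_j},\qquad\sum_jt_j^{-\alpha}\sqrt{d_j}\ge cR'. \tag{8}$$
Moreover $\|\Psi\|\le C$ and $\|D\Psi\|_{1\to2}\le C$. For $r=\|v-v'\|_1$, splitting the sum at $t_j=1/r$ gives
$$\|D\Psi(v)-D\Psi(v')\|_{1\to2}\le C\sum_jt_j^{-\alpha}\min(1,t_jr)\le Cr^\alpha.$$

**Step 2: the generator.** Let $\rho=\frac12\sum_jt_j^{-\alpha}\sqrt{d_j/m}$, so that $\rho\ge cR'/\sqrt m$. Let $\tau=\min(1,\rho/2)$. Add two output coordinates, with basis vectors $e$ and $e'$. Fix a smooth $\varphi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For $(u,v)\in\mathbb R\times\mathbb R^{p-1}$, define
$$f(u,v)=c_0\big(\tau u\,e+\varphi(u)\Psi(2v)\big).$$
By Step 1, $f\in\mathcal F_\alpha$ for a small constant $c_0$. The signal is $x=c_0\varepsilon e'$, for any $0<\varepsilon\le\tau/2$. Since $f(0)=0$, we have $\mathrm{dist}(x,S)\le c_0\varepsilon$.

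**Step 3: every minimizer is far from $x$.** Since $m\le cp$, we have $d_j\ge16\cdot2^jm$. Apply (G3) to the block of columns of $A$ that corresponds to each ball in (8). Radii add under Minkowski sums, so $A\Psi(B_1^{p-1})\supseteq\rho B_2^m$ except with probability $2e^{-m}$. By (G1), $\|Ae\|,\|Ae'\|\le2$ except with probability $2e^{-m/2}$.

On these events, $\|A(\varepsilon e'-\tau e/2)\|\le2\tau\le\rho$. Hence some $v$ with $\|v\|_1\le1/2$ satisfies $Af(1/2,v)=Ax$. Every minimizer therefore has zero residual.

As $m\ge2$, the vectors $Ae$ and $Ae'$ are almost surely linearly independent. So no point with $u\le1/4$ has zero residual. Every minimizer thus has $u>1/4$, and $\|\hat x-x\|\ge c_0\tau/4$. This proves Theorem 3. ∎

**Proof of Corollary 1.** For the upper bounds, apply Lemma 4 with $k=0$, $s=\delta=1$ and $\rho=2$. The identity map gives the lower bound when $\alpha>1/2$ or $p$ is bounded. Otherwise, use $c\Psi$ from Step 1 with $m=2$. By (8), its range has Gaussian width at least $cR'$. ∎
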